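\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbf E}\newcommand{\pr}{\mathbf{Pr}}\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\epsilon}\newcommand{\sgn}{\mathrm{sign}}\newcommand{\opt}{\mathrm{opt}}
\newcommand{\x}{\mathbf x}\newcommand{\w}{\mathbf w}\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}

\title{Cryptographic Information-Computation Tradeoffs for Learning\\ Gaussian Halfspaces with Random Classification Noise}
\author{Claude}
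\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the standard Gaussian distribution on $\R^d$, halfspaces with Random Classification Noise can be learned to excess error $\eps$ from $\widetilde O(d/\eps)$ examples. We prove that, for every constant noise rate and $\eps=d^{-\Theta(1)}$, every polynomial-time learner needs $\sqrt d/\eps^{2-o(1)}$ examples. Such a bound was known only for Statistical Query algorithms and low-degree tests. Our proof is a reduction from the subexponential circular security of Ring-LWE, a quantitative form of the assumption behind fully homomorphic encryption. The exponent of $1/\eps$ is optimal, and for the associated testing problem so is the exponent of $d$. Under the same assumption, we show that Gaussian halfspaces with Massart noise cannot be learned to error $\opt+\eps$ in polynomial time, and that the quadratic gap already occurs for conjunctions under the uniform distribution.
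\end{abstract}

\section{Introduction}

A halfspace is a function $f(\x)=\sgn(\w\cdot\x-t)$ on $\R^d$. In the Random Classification Noise (RCN) model~\cite{AL88}, the learner sees random examples whose labels are flipped independently with probability $\eta<1/2$. When $\eta$ is a constant, this noise is statistically almost free: the number of examples needed for excess error $\eps$ still grows like $1/\eps$. All known efficient algorithms, however, pay $1/\eps^2$.

Diakonikolas, Diakonikolas, Kane, Wang and Zarifis~\cite{DDKWZa} gave the first evidence that this loss is necessary. For $\gamma$-margin halfspaces they proved a lower bound of about $1/(\gamma^{1/2}\eps^2)$ against Statistical Query (SQ) algorithms and low-degree polynomial tests. Their hard instances are biased halfspaces under the uniform distribution on the hypercube, so the difficulty does not come from an adversarial choice of examples.

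\paragraph{Learning Gaussian Halfspaces with RCN}
The same authors then studied the phenomenon in its simplest form, where the examples are standard Gaussian~\cite{DDKWZb}. Here $\widetilde O(d/\eps)$ examples suffice information-theoretically, $\widetilde O(d/\eps^2)$ suffice in polynomial time, and SQ algorithms and low-degree tests need roughly $\sqrt d/\eps^2$.

These lower bounds concern restricted classes of algorithms. Noise-tolerant algorithms can outperform statistical queries~\cite{BKW03}, and general forms of the low-degree conjecture are false~\cite{BHJK25,Mao26}. Both \cite{DDKWZa} and \cite{DDKWZb} end by asking for a reduction.
\begin{center}
\emph{Does random label noise force every polynomial-time learner to pay $1/\eps^2$,\\ even when the examples are Gaussian or uniform?}
\end{center}
We show that it does, under a cryptographic assumption.

\subsection{Our Results}

\begin{definition}[Learning with RCN and with Massart Noise]
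The learner receives i.i.d.\ pairs $(\x,y)$, where $y=-f(\x)$ with probability $\eta(\x)$ and $y=f(\x)$ otherwise. In the RCN model $\eta(\x)=\eta$ for all $\x$, and in the Massart model $\eta(\x)\le\eta$. Let $\opt=\E[\eta(\x)]$. With probability $9/10$, the learner must output a hypothesis $h$ with $\pr[h(\x)\ne y]\le\opt+\eps$. The hypothesis may be any function that can be evaluated in polynomial time.
\end{definition}

\paragraph{The Hardness Assumption}
Lattice-based fully homomorphic encryption publishes encryptions of the bits of its own secret key~\cite{Gen09}. The assumption that this is safe is called \emph{circular security}. We assume it for the ring version of the scheme of~\cite{GSW13}, in dimension $L$ and with polynomial modulus, against attacks of size $2^{L^\beta}$ for some $\beta>1/2$ (Assumption~\ref{asm}). The best known attacks take time $2^{\Omega(L)}$. The assumption is not known to follow from plain Learning with Errors (LWE).

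\begin{theorem}[Main Result]\label{thm:main}
Suppose that Assumption~\ref{asm} holds. Fix $\eta\in(0,1/2)$ and $a,c>0$, and let $\eps=d^{-a}$. No polynomial-time algorithm learns halfspaces under $\N(0,I_d)$ with RCN of rate $\eta$ to error $\eta+\eps$ from $\sqrt d/\eps^{2-c}$ examples.
\end{theorem}

Thus the SQ lower bound of~\cite{DDKWZb} extends to all efficient algorithms, up to a factor $\eps^{o(1)}$. It exceeds the information-theoretic sample complexity polynomially once $a>1/2$. Theorem~\ref{thm:test} is a stronger statement: with so few examples, the labels cannot even be distinguished from independent coin flips. For that task, both exponents are optimal. For learning, a factor $\sqrt d$ still separates our bound from the best algorithm.

Our next result allows the noise rate to vary. Efficient algorithms then fail with any polynomial number of examples.

\begin{theorem}[Massart Noise]\label{thm:massart}
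Suppose that Assumption~\ref{asm} holds. Fix $a>0$ and $c\in(0,1)$, and let $\eps=d^{-a}$. No polynomial-time algorithm learns halfspaces under $\N(0,I_d)$ with Massart noise to error $\opt+\eps$, even if $\eta(\x)\le\eps^{1-c}$ for all $\x$.
\end{theorem}

For Gaussian examples and noise bounded away from $1/2$, the earlier evidence of hardness was the SQ lower bound of~\cite{DKKTZ22}. Finally, we treat the uniform distribution on the hypercube, which underlies the instances of~\cite{DDKWZa}. Conjunctions, the class for which RCN was first studied~\cite{AL88}, already exhibit the gap.

\begin{theorem}[Uniform Distribution]\label{thm:conj}
Under the hypotheses of Theorem~\ref{thm:main}, no polynomial-time algorithm learns conjunctions under the uniform distribution on $\{0,1\}^d$ with RCN of rate $\eta$ to error $\eta+\eps$ from $1/\eps^{2-c}$ examples.
\end{theorem}

For comparison, exhaustive search over conjunctions of $O(\log(1/\eps))$ literals uses $\widetilde O(1/\eps)$ examples. Estimating the correlation of each variable with the label is efficient and uses $\widetilde O(1/\eps^2)$.

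\paragraph{Prior Reductions}
LWE implies the hardness of learning halfspaces with Massart noise~\cite{DKMR22} and agnostically~\cite{Tie23}, for specially constructed example distributions. Under the Gaussian distribution, hardness is known for adversarial label noise~\cite{DKR23,HJ26}. These works use continuous forms of LWE~\cite{BRST21,GVV22}, which conceal a rapidly oscillating function of one direction. The labels in our setting are far from such a function. Reduction-based gaps in sample complexity are known for agnostic learning over sparse vectors~\cite{DLS13} and for several sparse estimation problems~\cite{BB20}. We know of no earlier reduction for RCN under the Gaussian or the uniform distribution.

\subsection{Our Techniques}

The target halfspace is positive on a set of mass $p=\Theta(\eps)$, and it depends on $K=o(\log(1/p))$ hidden coordinates and one public coordinate.

\paragraph{Labeling Examples without the Secret}
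By the Chinese Remainder Theorem, a Ring-LWE secret splits into $K$ short pieces. We read each piece as an index into a table. Homomorphic evaluation lets us produce $K$ \emph{uniformly random} tables together with a noisy linear encoding of the $K$ indexed entries (Proposition~\ref{prop:oracle}). The tables become the Gaussian example. The encoding narrows the hidden entries down to a list of $p^{-\delta}$ candidates, where $\delta$ is an arbitrarily small constant.

We label the example positive if some candidate lies in the halfspace. A true positive is almost never missed. A norm bound in the cyclotomic ring shows that wrong candidates are nearly random, so every example has probability at most $p^{1-O(\delta)}$ of a false alarm. This gives Theorem~\ref{thm:massart}. After RCN is added, the false alarms are statistically invisible in $p^{-2+O(\delta)}$ examples, which gives the quadratic dependence on $1/\eps$.

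\paragraph{Gaining the Factor $\sqrt d$}
A learner with more examples could notice the false alarms. We therefore perturb the labels a second time, so that the total perturbation has mean zero given $\w\cdot\x$. The high-degree part of this correction is produced under encryption, and the low-degree part is imitated using the public coordinate. A random rotation then hides what remains.

The cryptographic ingredients are known. They are bootstrapping~\cite{Gen09,GSW13,BV14}, ciphertext sanitization~\cite{DS16}, plaintext slots~\cite{SV14}, and the use of circular security to encrypt arbitrary functions of the key~\cite{BHHI10}. Rare events were also used to obtain quadratic gaps in~\cite{DDKWZa,BB20}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and use $\circ$ for the coordinatewise product. Distances between distributions are in total variation. For $\rho\in[0,1]$, let $(P_\rho g)(z)=\E[g(\rho z+\sqrt{1-\rho^2}\,z')]$, where $z'\sim\N(0,1)$. Recall that $P_\rho P_{\rho'}=P_{\rho\rho'}$.

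Throughout, $p=d^{-\Theta(1)}$ tends to zero, $\ell=\ln(1/p)$, and $t$ is defined by $\pr[\N(0,1)\ge t]=p$. Hence $e^{-t^2/2}=p^{1-o(1)}$. \emph{Polynomial} means $p^{-O(1)}$ and \emph{negligible} means $p^{\omega(1)}$. We describe samplers with real arithmetic; using $\ell^{O(1)}$ bits of precision introduces only negligible errors.

\section{The Hidden-Coordinate Oracle}\label{sec:oracle}

This section states the assumption and the only consequence of it that we use.

Let $L$ be a power of two, let $q\equiv1\pmod{2L}$ be prime, and let $R_q=\F_q[X]/(X^L+1)$. The secret $s\in R_q$ is uniform. A Ring-LWE sample~\cite{LPR10} is a pair $(a,as+e)$, where $a\in R_q$ is uniform and the coefficients of $e$ are independent discrete Gaussians of width $\sqrt L$, truncated to $[-L,L]$. We use only the bound $\|e\|_\infty\le L$.

Let $m=\lceil\log_2q\rceil$, and let $G\in R_q^{2m\times2}$ have rows $(2^k,0)$ and $(0,2^k)$ for $0\le k<m$. An encryption of a bit $\mu$ is $Z+\mu G$, where the rows of $Z$ are fresh Ring-LWE samples. The public key consists of $L^2$ Ring-LWE samples and an encryption of each of the $Lm$ bits of $s$.

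\begin{assumption}[Subexponential Circular Security]\label{asm}
There is a constant $\beta>1/2$ such that the following holds for every constant $C$, all sufficiently large $L$, and all $q\le L^C$ as above. No circuit of size $2^{L^\beta}$, given the public key and an encryption of a random bit, guesses that bit with probability at least $0.6$.
\end{assumption}

\paragraph{Parameters}
Our constructions take two constants, $\delta\in(0,1/10)$ and $A\ge3$. We choose a large absolute constant $C_1$, then a larger absolute constant $C_2$, and then a large integer $\kappa=\kappa(\delta,A)$.
\begin{itemize}
\item $L$ is the largest power of two that is at most $\ell^2/\ln^3\ell$.
\item $K$ is the largest power of two with $L^{C_2K}\le p^{-\delta}$. Thus $K=\Theta(\ell/\ln\ell)$.
\item $q$ is the least prime that is $1$ modulo $L^\kappa$. By Linnik's theorem, $q\le L^{O(\kappa)}$.
\item $N=q^{L/K}$, $\sigma=L^{C_1}$, $B=\sigma L$, and $\alpha=\delta^2/(16A)$.
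\end{itemize}
With these choices, $q^K$ is polynomial, $N$ and $2^K$ are $p^{-o(1)}$, and $L^\beta\ge\ell^{1+\Omega(1)}$.

Let $\xi_1,\dots,\xi_K$ be the roots of $Y^K+1$ in $\F_q$. We identify $\be\in\Z^K$ with the polynomial $\sum_{j<K}e_jY^j$, and we let $H$ be the Vandermonde matrix with $(H\be)_i=\be(\xi_i)$. Let $\mathcal E$ be the distribution on $\{-B,\dots,B\}^K$ with weights proportional to $\exp(-\|\be\|_2^2/2\sigma^2)$.

\begin{definition}[Hidden-Coordinate Oracle]
A query is a randomized circuit $\Phi:[N]^K\to\F_q^K$. The \emph{real oracle} with secret $(s_1,\dots,s_K)\in[N]^K$ draws fresh uniformly random tables $U_1,\dots,U_K:[N]\to\F_q$ and an independent $\be\sim\mathcal E$. It returns the tables and
\[
\bb=(U_1(s_1),\dots,U_K(s_K))+\Phi(s_1,\dots,s_K)+H\be .
\]
The \emph{null oracle} returns uniformly random tables and an independent uniform $\bb\in\F_q^K$.
\end{definition}

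\begin{proposition}\label{prop:oracle}
Under Assumption~\ref{asm}, no polynomial-size oracle algorithm accepts every real oracle with probability at least $2/3$ and accepts the null oracle with probability at most $1/3$.
\end{proposition}

We also need two properties of $H$. Both statements are proved in Appendix~\ref{app:oracle}.

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item If $\be\in\Z^K$ is nonzero and $H\be$ has $j$ zero entries, then $q^j\le(K\|\be\|_\infty)^K$.
\item If $T\subseteq[K]$ and $|T|\ge\alpha K$, there is a vector $\mathbf h\in\F_q^K$ with support exactly $T$ such that $H^\top\mathbf h$ is congruent to an integer vector of $\ell_1$-norm at most $q/(6B)$.
\end{enumerate}
\end{lemma}

The next lemma shows that the oracle can detect a rare event in the hidden entries. The event may depend on a short record of further secret information.

\begin{lemma}[Detecting Rare Events]\label{lem:list}
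Let $S\subseteq\F_q^K$, let $\mathcal F$ be a set of size at most $L^{3K}$, and let $\Pi$ be a predicate on $\F_q^K\times\mathcal F$. Given a polynomial-size circuit that computes a record $F=F(s_1,\dots,s_K)\in\mathcal F$, one query and polynomial time suffice to produce uniformly random tables $V_1,\dots,V_K$ and a label $y\in\{\pm1\}$ with the following properties.
\begin{enumerate}
\item With the null oracle, $y$ is independent of the tables, and its law does not depend on the circuit.
\item With a real oracle, put $\bu=(V_i(s_i))_i$. Then $y=1$ if and only if $\bu\in S$ and $\Pi(\bu,F)$ holds, or a \emph{false alarm} occurs. Given the tables, a false alarm has probability
\[
\pi(\bu,F)\le p^{-\delta}|S|/q^K,
\]
where $\pi$ is a fixed function computable in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\mathcal F$ with a subset of $\{0,\dots,L^3-1\}^K$. For $\|\be\|_\infty\le B$, put $E(F,\be)=3BF+\be\in\Z^K$. This map is injective, and $\|E(F,\be)\|_\infty\le3BL^3$.

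Query $\Phi=H(3BF)$. Draw $\boldsymbol\lambda\in(\F_q^*)^K$ uniformly and set $V_i=\lambda_iU_i$. For every pair $(F',\be')$ with $F'\in\mathcal F$ and $\|\be'\|_\infty\le B$, form the candidate
\[
\bu'=\boldsymbol\lambda\circ\big(\bb-HE(F',\be')\big).
\]
Output $y=1$ if some candidate satisfies both $\bu'\in S$ and $\Pi(\bu',F')$, and output $y=-1$ otherwise. The tables $V_i$ are uniform and independent of $\boldsymbol\lambda$, while $y$ depends only on $(\bb,\boldsymbol\lambda)$. This proves the first item.

With a real oracle,
\[
\bu'=\bu+\boldsymbol\lambda\circ H\big(E(F,\be)-E(F',\be')\big).
\]
The pair $(F,\be)$ gives the candidate $\bu$. A false alarm is the event that some other pair passes the test.

Condition on the tables $V_i$ and on $\be$; the vector $\boldsymbol\lambda$ remains uniform. For any other pair, Lemma~\ref{lem:alg} shows that $\bu'$ is uniform over $(q-1)^{K-j}$ values, where $q^j\le(6KBL^3)^K$. It therefore lies in $S$ with probability at most $3(6KBL^3)^K|S|/q^K$. There are at most $(3BL^3)^K$ pairs, so a union bound gives $\pi\le L^{C_2K}|S|/q^K\le p^{-\delta}|S|/q^K$. Finally, $\pi$ can be computed by enumerating $(\boldsymbol\lambda,\be)$.
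\end{proof}

\section{Hardness under Nearly Uniform Noise}\label{sec:near}

We index $KN+1\le d$ of the coordinates of $\x\in\R^d$ as $x_0$ and $x_{i,j}$, where $i\in[K]$ and $j\in[N]$. The remaining coordinates are always independent standard Gaussians. Given the secret, write $x_i=x_{i,s_i}$ and $\zeta=\sqrt{(1-\alpha)/K}$. Define the unit vector $\bv$ and the target $f$ by
\[
z=\bv\cdot\x=\sqrt\alpha\,x_0+\zeta\sum_{i=1}^Kx_i,\qquad f(\x)=\sgn(z-t).
\]
Let $\tau=p^{1-4\delta}$.

\begin{proposition}\label{prop:sampler}
There is a polynomial-time sampler that makes one query and outputs a pair $(\x,y)$ with the following properties.
\begin{enumerate}
\item With the null oracle, $y$ is independent of $\x$, and $\x$ is negligibly far from $\N(0,I_d)$.
\item With a real oracle, the pair is within distance $p^A$ of the following distribution: $\x\sim\N(0,I_d)$, and the label $f(\x)$ is flipped with probability $\phi(\x)\le\tau$. The function $\phi$ depends only on $x_0,\dots,x_K$ and vanishes wherever $f=1$.
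\item There is a polynomial-time computable $g:\R\to[0,\tau]$, the same for all secrets, such that $\E\big|\E[\phi\mid z]-g(z)\big|$ is negligible.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:sampler}}

We first express a Gaussian in terms of a uniform element of $\F_q$. Let $\mathcal G$ be the distribution on the grid $L^{-1}\Z\cap[-L,L]$ with weights proportional to $\exp(-r^2/(2-2\alpha))$. By Poisson summation, the Riemann sum over $L^{-1}\Z$ of a Gaussian density of constant variance is $1\pm e^{-\Omega(L^2)}$, uniformly in its mean. Completing the square gives two consequences for independent $r\sim\mathcal G$ and $W\sim\N(0,\alpha)$. The sum $r+W$ is within distance $e^{-\Omega(L^2)}$ of $\N(0,1)$, and
\begin{equation}\label{eq:mgf}
\E[e^{\theta r}]\le2e^{\theta^2/2}\qquad\text{for all }\theta\in\R.
\end{equation}

Fix a map $\gamma$ on $\F_q$ that takes each grid value $r$ exactly $\lfloor q\,\mathcal G(r)\rfloor$ times and equals a special symbol $\bot$ elsewhere. For uniform $u$, we have $\pr[\gamma(u)=\bot]\le3L^2/q$. Put $\mathrm{val}(u,r')=\gamma(u)$ if $\gamma(u)\ne\bot$, and $\mathrm{val}(u,r')=r'$ otherwise. Let $\mathcal G'$ be the mass left over by the rounding, normalized to a distribution. Then $\mathrm{val}(u,r')\sim\mathcal G$ when $r'\sim\mathcal G'$ is independent of $u$.

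\paragraph{The sampler}
Draw $x_0\sim\N(0,1)$, $W_{i,j}\sim\N(0,\alpha)$ and $r'_{i,j}\sim\mathcal G'$ independently, and hard-wire them into a circuit. The circuit computes
\[
\omega=\sqrt\alpha\,x_0+\zeta\sum_iW_{i,s_i}.
\]
It rounds $(t-\omega)/\zeta$ up to a multiple of $1/L$ and clips the result to $[-KL,KL+1]$; call this number $\vartheta$. Its record is $F=(r'_{1,s_1},\dots,r'_{K,s_K},\vartheta)$, which takes at most $L^{3K}$ values. Apply Lemma~\ref{lem:list} with
\[
S=\Big\{\bu:\sum_{i:\gamma(u_i)\ne\bot}\gamma(u_i)\ge(1-\delta)t\sqrt K\Big\},\qquad
\Pi(\bu,F)=\Big[\sum_i\mathrm{val}(u_i,r'_{i,s_i})\ge\vartheta\Big].
\]
Output its label together with $x_0$ and $x_{i,j}=\mathrm{val}(V_i(j),r'_{i,j})+W_{i,j}$.

The coordinates of $\x$ are independent and negligibly far from Gaussian, so Lemma~\ref{lem:list} gives the first item. With a real oracle, write $r_i=\mathrm{val}(u_i,r'_{i,s_i})$. Then $z=\zeta\sum_ir_i+\omega$, so $\Pi(\bu,F)$ holds exactly when $z\ge t$.

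\begin{claim}\label{clm:S}
We have $|S|/q^K\le p^{1-2\delta-o(1)}$ and $\pr[z\ge t,\ \bu\notin S]\le p^{2A-o(1)}$.
\end{claim}

\begin{proof}
Count $\bot$ as $0$. By~\eqref{eq:mgf}, each summand in the definition of $S$ has moment generating function at most $3e^{\theta^2/2}$. The Chernoff bound gives $|S|/q^K\le3^Ke^{-(1-\delta)^2t^2/2}$, which proves the first estimate.

If $z\ge t$ and $\bu\notin S$, then $\omega\ge\delta t/2$ or $\sum_{i:\gamma(u_i)=\bot}r_i\ge\delta t\sqrt K/2$. The variable $\omega$ is Gaussian with variance at most $2\alpha$, so the first event has probability at most $e^{-\delta^2t^2/(16\alpha)}=e^{-At^2}$.

For the second event, take $\theta=2At/(\delta\sqrt K)$. Then $\theta^2=O(\ln L)$, with a constant that does not depend on $\kappa$. By Cauchy--Schwarz and~\eqref{eq:mgf},
\[
\E\big[\exp\big(\theta r_i\mathbf 1\{\gamma(u_i)=\bot\}\big)\big]\le1+\big(6L^2e^{2\theta^2}/q\big)^{1/2}\le2
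\]
once $\kappa$ is large. The second event therefore has probability at most $2^Ke^{-At^2}$.
\end{proof}

Change the label to $1$ on the event $\{z\ge t,\ \bu\notin S\}$. After this change, the label is wrong exactly when $z<t$ and a false alarm occurs. Let $\phi(\x)$ and $g(z)$ be the conditional probabilities of this event given $\x$ and given $z$, respectively. Both are averages of values of $\pi$ or zero, so Lemma~\ref{lem:list} and Claim~\ref{clm:S} bound them by $\tau$. The function $\phi$ depends only on $x_0,\dots,x_K$, because the other coordinates are independent of $(\bu,F,x_0,\dots,x_K)$. Replacing the law of $\x$ by the exact Gaussian has negligible cost. This proves the second item.

For the third item, $\E[(\phi(\x)-g(z))k(z)]=0$ under the sampler's law for every $k:\R\to[-1,1]$. Under the Gaussian law this expectation is therefore negligible, uniformly in $k$. To compute $g(z)$, enumerate the polynomially many values of $(\bu,r'_{1,s_1},\dots,r'_{K,s_K})$. Together with $z$, each value determines $\omega$ and $F$, and its posterior weight is proportional to its probability times the density of $\omega$. \qed

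\subsection{Proofs of Theorems~\ref{thm:massart} and~\ref{thm:conj}}

Both proofs use the following \emph{validation test}. Given a hypothesis $h$, draw $O(1/p^2)$ fresh pairs from the sampler. Accept if the empirical error of $h$ is at least $p/4$ below that of both constant hypotheses. With the null oracle, the labels are independent of the examples, so the test accepts with probability at most $1/10$.

\begin{proof}[Proof of Theorem~\ref{thm:massart}]
Take $p=2\eps$ and $\delta=c/20$, so that $\tau\le\eps^{1-c}$. Choose $A$ so that the learner uses $o(p^{-A})$ examples. Run it on the sampler of Proposition~\ref{prop:sampler} and validate its output.

With a real oracle, its input is within $o(1)$ of a Massart sample with $\opt=\E[\phi]$. The better constant hypothesis has error $\opt+p$, while the learner achieves $\opt+p/2$. The test thus accepts with probability at least $2/3$, contradicting Proposition~\ref{prop:oracle}.
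\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
We may assume $c<1$. Take $p=4\eps/(1-2\eta)$, $\delta=c/20$, and $k=\lfloor\log_2(1/p)/K\rfloor$. For large $\kappa$ we have $2^k\le q$. Fix $I\subseteq\F_q$ of size $\lceil q2^{-k}\rceil$.

Draw independent bits $b_{i,j}$ with mean $q2^{-k}/|I|$. Apply Lemma~\ref{lem:list} with $S=I^K$, the record $F=\prod_ib_{i,s_i}$, and the predicate $[F=1]$. The example has a block of $k$ bits for each pair $(i,j)$. This block is all ones if $V_i(j)\in I$ and $b_{i,j}=1$, and is otherwise uniform among the remaining strings. After padding with random bits, the example is exactly uniform on $\{0,1\}^d$.

With a real oracle, let $f$ be the conjunction of the bits in the blocks $(i,s_i)$. Its mass lies in $[p,2^Kp]$. The label differs from $f$ only through a false alarm, whose probability given the example is at most $p^{-\delta}4^Kp\le\tau$.

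Now flip each label with probability $\eta$. The resulting distribution has $\chi^2$-divergence at most $\tau^2/(\eta(1-\eta))$ from the RCN distribution for $f$. Since $\tau^2/\eps^{2-c}=o(1)$, the learner's whole sample is within $o(1)$ of an RCN sample. With probability $9/10-o(1)$, it returns $h$ with $\pr[h\ne f]\le\eps/(1-2\eta)=p/4$. Validating $h$ on pairs without the added flips contradicts Proposition~\ref{prop:oracle}.
\end{proof}

\section{Lower Bound for Gaussian Halfspaces with RCN}\label{sec:main}

For a unit vector $\w$, let $D_\w$ be the law of $(\x,y)$, where $\x\sim\N(0,I_d)$ and $y$ is $\sgn(\w\cdot\x-t)$ with RCN of rate $\eta$. Let $D_0$ have the same marginals, with $y$ independent of $\x$. In both, the label has mean $\mu=(1-2\eta)(2p-1)$.

\begin{theorem}[Main Lower Bound]\label{thm:test}
Suppose that Assumption~\ref{asm} holds. Fix $\eta\in(0,1/2)$ and $c\in(0,1)$, and let $p=d^{-\Theta(1)}$. No polynomial-time algorithm that uses $n\le\sqrt d/p^{2-c}$ examples distinguishes $D_\w$, for uniformly random $\w$, from $D_0$ with success probability at least $3/4$ in both cases.
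\end{theorem}

Theorem~\ref{thm:main} follows by taking $p=4\eps/(1-2\eta)$. Every hypothesis has error at least $\eta+4\eps$ under $D_0$, so a learner yields a test with $O(1/\eps^2)$ additional examples. These fit within the bound of Theorem~\ref{thm:test} after $c$ is decreased.

Theorem~\ref{thm:test} is tight up to the factor $p^c$. The vector $\mathbf m=\E[(y-\mu)\x]$ is zero under $D_0$ and has norm $\Omega(p)$ under $D_\w$. The average of $(y^{(j)}-\mu)(y^{(k)}-\mu)\,\x^{(j)}\cdot\x^{(k)}$ over pairs $j\ne k$ has mean $\|\mathbf m\|_2^2$ and variance $O(d/n^2+\|\mathbf m\|_2^2/n)$. Hence $O(\sqrt d/p^2)$ examples suffice for an efficient test.

\subsection{Proof of Theorem~\ref{thm:test}}

We use two lemmas. The first cancels the conditional mean of the false alarms and is proved in Section~\ref{ssec:corr}. The second is a second-moment calculation, given in Appendix~\ref{app:rot}.

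\begin{lemma}[Correction]\label{lem:corr}
Let $g:\R\to[0,\tau]$ be computable in polynomial time. There is a polynomial-time oracle sampler that outputs $\x\sim\N(0,I_d)$ and a number $Y$ with $|Y|\le2\cdot12^K\tau$, such that $\Gamma(\x)=\E[Y\mid\x]$ has the following properties.
\begin{enumerate}
\item With a real oracle, $\Gamma$ depends only on $x_0,\dots,x_K$, and $\E[\Gamma\mid z]=g(z)$.
\item With the null oracle, $\Gamma$ depends only on $x_0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Random Rotation]\label{lem:rot}
Let $Q$ be the law of a pair $(\upsilon,\x')$, where $\x'\sim\N(0,I_{d'})$ is independent of $\upsilon$. For a $d'\times k$ matrix $M$ with orthonormal columns, let $Q_M$ have density $1+\psi(\upsilon,M^\top\x')$ with respect to $Q$, where $\E_Q[\psi\mid\upsilon]=0$ and $|\psi|\le\varrho$. If $n\varrho^2k^2=o(\sqrt{d'})$ and $M$ is uniformly random, then the mixture $\E_M[Q_M^{\otimes n}]$ is within $o(1)$ of $Q^{\otimes n}$.
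\end{lemma}

Take $\delta=c/20$, choose $A$ with $np^{A-1}=o(1)$, and let $g$ be the function from Proposition~\ref{prop:sampler}. We generate each example as follows. With probability $1-2\eta$, run the sampler of Proposition~\ref{prop:sampler}. Otherwise, run the sampler of Lemma~\ref{lem:corr} and draw $y\in\{\pm1\}$ with mean $-(1-2\eta)Y/\eta$. We then apply one uniformly random rotation $O$ to all $n$ examples and run the supposed test.

\paragraph{Real oracle}
Before the rotation, each pair is within $p^A$ of a pair with Gaussian $\x$ and
\[
\E[y\mid\x]=(1-2\eta)\big(f(\x)+2\phi(\x)-2\Gamma(\x)\big).
\]
The function $\E[\phi-\Gamma\mid z]$ has negligible $L_1$-norm, so we may subtract it at negligible cost. We obtain
\[
\E[y\mid\x]=(1-2\eta)f(\x)+\Delta(\x),\qquad|\Delta|\le p^{1-5\delta},\qquad\E[\Delta\mid z]=0.
\]
With respect to $D_\bv$, this law has density $1+\psi$, where
\[
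\psi=\frac{y\,\Delta(\x)}{1+(1-2\eta)\,y\,f(\x)}.
\]
The function $\psi$ depends on $\upsilon=(z,y)$ and on $K$ directions orthogonal to $\bv$. Under $D_\bv$, the projection of $\x$ onto $\bv^\perp$ is independent of $\upsilon$. Thus $\E[\psi\mid\upsilon]=0$ and $|\psi|\le p^{1-5\delta}/(2\eta)$.

The vector $\w=O\bv$ is uniform. Given $\w$, the images of the $K$ directions form a uniformly random frame in $\w^\perp$. Moreover, $np^{2-10\delta}K^2\le\sqrt d\,p^{c/2}K^2=o(\sqrt d)$. By Lemma~\ref{lem:rot}, the rotated sample is within $o(1)$ of $D_\w^{\otimes n}$.

\paragraph{Null oracle}
Up to a negligible distance, $\x$ is Gaussian and $\E[y\mid\x]=\mu_0+\Delta_0(x_0)$, where $\E[\Delta_0]=0$ and $|\Delta_0|\le p^{1-5\delta}$. With any real oracle, the label has mean $\mu\pm O(p^A)$. So if $|\mu_0-\mu|\ge p^{A-1}$, estimating the mean label from polynomially many queries already contradicts Proposition~\ref{prop:oracle}.

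Otherwise, replacing $\mu_0$ by $\mu$ changes the law of the sample by $o(1)$. Lemma~\ref{lem:rot}, with $\upsilon=y$, $k=1$ and $\psi=y\Delta_0/(1+y\mu)$, then shows that the rotated sample is within $o(1)$ of $D_0^{\otimes n}$.

The test therefore identifies both kinds of oracle with probability $3/4-o(1)$. This contradicts Proposition~\ref{prop:oracle}. \qed

\subsection{Proof of Lemma~\ref{lem:corr}}\label{ssec:corr}

For $J\subseteq[K]$, let $G_J=\E[g(z)\mid x_0,(x_i)_{i\in J}]$. The Efron--Stein decomposition in $x_1,\dots,x_K$ is
\[
g(z)=\sum_{T\subseteq[K]}g_T,\qquad g_T=\sum_{J\subseteq T}(-1)^{|T\setminus J|}G_J .
\]

\paragraph{Small sets}
Let $\rho_J=\alpha+(1-\alpha)|J|/K$. This is the variance of the part of $z$ that is revealed by $x_0$ and $(x_i)_{i\in J}$. Each of the two conditional expectations in $\E[G_J\mid z]$ applies $P_{\sqrt{\rho_J}}$, so $\E[G_J\mid z]=(P_{\rho_J}g)(z)$.

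If $|J|<\alpha K$, then $\rho_J\le2\alpha\le\sqrt\alpha$, and we may define $\widetilde G_J=(P_{\rho_J/\sqrt\alpha}\,g)(x_0)$. The correlation between $x_0$ and $z$ is $\sqrt\alpha$, so $\E[\widetilde G_J\mid z]=\E[G_J\mid z]$. It follows that
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{|T|\ge\alpha K}g_T+\sum_{|T|<\alpha K}\ \sum_{J\subseteq T}(-1)^{|T\setminus J|}\widetilde G_J
\end{equation}
satisfies $\E[\Gamma\mid z]=g(z)$. A single evaluation of $g$ gives an unbiased estimate of $\widetilde G_J$ that is bounded by $\tau$. No query is needed for these terms.

\paragraph{Large sets}
Let $|T|\ge\alpha K$, and find the vector $\mathbf h$ of Lemma~\ref{lem:alg} by exhaustive search. Since $\mathcal E$ is symmetric, the number
\[
\nu_T=\E_{\be\sim\mathcal E}\big[\exp(2\pi\mathrm i\,\mathbf h\cdot H\be/q)\big]
\]
is real. It is at least $\cos(\pi/3)=1/2$ and can be computed in polynomial time.

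Draw standard Gaussian vectors $\x^+$ and $\x^-$ that share the coordinate $x_0$ and are otherwise independent. Query the circuit that outputs $\mathbf 0$ with probability $g(\bv\cdot\x^+)/\tau$ and a uniform vector otherwise. The circuit can compute $\bv$ from its input.

For $i\in T$ and $j\in[N]$, independently draw a sign $\varsigma_{i,j}$ with mean $\cos(2\pi h_iU_i(j)/q)$. Take the coordinate $x_{i,j}$ from $\x^{\varsigma_{i,j}}$, and take all other coordinates from $\x^-$. Because $h_i\ne0$, the signs are uniform and independent of $\x^\pm$. Hence $\x$ is Gaussian and independent of the signs. Let $Y_T=\cos(2\pi\,\mathbf h\cdot\bb/q)$.

With the null oracle, $\E[Y_T\mid\x]=0$. With a real oracle, write $\varsigma_i=\varsigma_{i,s_i}$ and $\theta_i=2\pi h_iU_i(s_i)/q$. By Bayes' rule,
\[
\E[e^{\mathrm i\theta_i}\mid\varsigma_i=\varsigma]=\E[e^{\mathrm i\theta_i}(1+\varsigma\cos\theta_i)]=\varsigma/2 .
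\]
A uniform output of the circuit contributes zero to the mean of $Y_T$. Therefore
\[
\E[Y_T\mid\x^+,\x^-,\text{all signs}]=\frac{\nu_T}{2^{|T|}\tau}\;g(\bv\cdot\x^+)\prod_{i\in T}\varsigma_i .
\]
Given $\x$, the set $J=\{i\in T:\varsigma_i=1\}$ is a uniform subset of $T$. The hidden coordinates of $\x^+$ agree with those of $\x$ on $J$ and are fresh Gaussians outside $J$. Averaging over $J$ gives
\[
\E[Y_T\mid\x]=\frac{\nu_T}{4^{|T|}\tau}\;g_T .
\]
So $4^{|T|}\tau Y_T/\nu_T$ is an unbiased estimate of $g_T$, and it is bounded by $2\cdot4^K\tau$.

The sum~\eqref{eq:Gamma} has at most $3^K$ terms. The sampler picks one uniformly, generates $\x$ with an estimate of that term, and multiplies the estimate by the number of terms. \qed

\section{Conclusions}

Assuming circular security, random label noise imposes a quadratic dependence on $1/\eps$ on all efficient learners, even under the Gaussian and uniform distributions. Two questions remain. The first is whether Gaussian halfspaces require $d/\eps^{2-o(1)}$ examples to learn. Testing against independent labels is easy well below that size, so a proof must address the search problem. The second is whether plain LWE suffices. We use circular security to obtain tables that are uniformly random rather than linear, and this is what makes our examples Gaussian.

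\appendix

\section{Omitted Proofs from Section~\ref{sec:oracle}}\label{app:oracle}

\subsection{Proof of Proposition~\ref{prop:oracle}}

We are given the public key and an encryption of a challenge bit. We simulate a real oracle if this bit is $1$ and the null oracle if it is $0$. For all but an $o(1)$ fraction of public keys, each query is simulated with negligible error in time $2^{O(\ell\ln\ell)}$. An algorithm as in the proposition would then guess the bit with probability $2/3-o(1)$, in size less than $2^{L^\beta}$.

\paragraph{Step 1: Homomorphic evaluation}
We recall the construction of~\cite{GSW13,BV14}. Let $\bar s=(-s,1)^\top$. We say that $C$ encrypts $\mu$ with noise $\|C\bar s-\mu G\bar s\|_\infty$. Let $G^{-1}(C)$ be the binary decomposition of $C$, so that $G^{-1}(C)G=C$.

If $C_1,C_2$ encrypt $\mu_1,\mu_2$ with error vectors $e_1,e_2$, then $G-C_1$ encrypts $1-\mu_1$, and $G^{-1}(C_1)C_2$ encrypts $\mu_1\mu_2$ with error $\mu_2e_1+G^{-1}(C_1)e_2$. Consider a permutation branching program on the bits of $s$. Keep an encryption of the indicator of each state, and update it to $G^{-1}(C')C+G^{-1}(C'')(G-C)$. Here $C$ encrypts the bit being read, and $C',C''$ correspond to the two predecessor states. Each step adds at most $4mL^2$ to the noise.

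For $(a,b)\in R_q^2$, let $\mathrm{dec}_s(a,b)$ indicate whether the constant coefficient of $b-as$ exceeds $q/8$ in absolute value. When the noise is below $q/8$, this recovers $\mu$ from the row of $C$ indexed by $(0,2^{m-2})$. We call that row the \emph{decryption row}.

As a function of the bits of $s$, $\mathrm{dec}_s(a,b)$ lies in $\mathrm{NC}^1$. By Barrington's theorem, it has a width-$5$ permutation branching program of length $(Lm)^{O(1)}$. Evaluating this program gives a procedure $\mathrm{Refresh}(a,b)$ that returns an encryption of $\mathrm{dec}_s(a,b)$ with noise at most $B_0=L^{O(1)}$, where the exponent is absolute. The procedure reads only $a$ and the constant coefficient of $b$. By refreshing after every gate, we can evaluate any circuit on $s$ and the challenge bit.

\paragraph{Step 2: Erasing the history of a ciphertext}
We follow~\cite{DS16}. Given an encryption of $\mu$ with noise at most $B_0$, take its decryption row $(a,b)$. Add a random subset sum of the $L^2$ public samples, add to $b$ a uniform integer from $[-q/32,q/32]$, and apply $\mathrm{Refresh}$. The result again encrypts $\mu$ with noise at most $B_0$.

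By the leftover hash lemma, for all but an $o(1)$ fraction of public keys the new $a$ is within $o(1)$ of uniform. Before the uniform integer is added, the noise is at most $B_0+L^3=o(q)$. The input read by $\mathrm{Refresh}$ is therefore within $o(1)$ of a law that depends only on $s$ and $\mu$. In particular, one round maps any two encryptions of $\mu$ to laws at distance at most $1/2$. After $L$ rounds, the output is within $2^{-L}$ of the law $\mathcal C_\mu$ obtained by starting from $\mu G$.

\paragraph{Step 3: Producing the tables}
Let $D=L/K$, so that $X^L+1=\prod_i(X^D-\xi_i)$ over $\F_q$. Identify each ring $\F_q[X]/(X^D-\xi_i)$ with $[N]$, and let $s_i$ be the image of $s$ in it. Write $[r]_i$ for the constant coefficient of $r$ modulo $X^D-\xi_i$. For $r=\sum_kr_kX^k$, we have $[r]_i=\sum_jr_{Dj}\xi_i^j$. Also, $[as]_i=[as_i]_i$.

To answer a query $\Phi$, draw uniform tables $M_i:[N]\to\F_q$, a uniform vector $\mathbf r\in\F_q^K$, and the coins of $\Phi$. Homomorphically compute the bits of $H^{-1}\mathbf n$, where
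\[
\mathbf n=(M_i(s_i))_i+\Phi(s_1,\dots,s_K)+\mathbf r,
\]
and apply Step 2 to each bit. For bit $k$ of coordinate $j$, take the row indexed by $(0,2^k)$ and multiply it by $X^{Dj}$. The sum of these rows is a pair $(a,b)$ with
\[
[b]_i=[as_i]_i+n_i+(H\be_0)_i,\qquad\|\be_0\|_\infty\le KmB_0\le\sigma/L^5 .
\]
The last inequality fixes $C_1$. Return the tables $U_i(x)=M_i(x)+[ax]_i$ and the vector $\bb=([b]_i)_i-\mathbf r$. Then $\bb=(U_i(s_i))_i+\Phi+H\be_0$.

Up to negligible error, the encrypted bits are independent draws from $\mathcal C_0$ and $\mathcal C_1$. So the law of $(a,\be_0)$ depends only on $\mathbf n$ and the keys. The shift $\mathbf r$ makes $\mathbf n$ uniform and independent of the tables $M_i$ and the output of $\Phi$. Hence the tables $M_i$, the output of $\Phi$, and $(a,\be_0)$ are mutually independent. It follows that the tables $U_i$ are uniform and independent of the output of $\Phi$ and of $\be_0$.

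We have simulated the real oracle, except that its noise has some law $\chi$ that depends on the keys. Given $s$ and the public key, $\chi$ can be sampled in time $L^{O(1)}$. A query circuit can do so, since $s_1,\dots,s_K$ determine $s$.

\paragraph{Step 4: Fixing the noise distribution}
We let the circuit add $H\be'$ to its output, where the law of $\be'$ is chosen so that $\be_0+\be'$ is negligibly far from $\mathcal E$.

Let $\Lambda(\mathbf y)\propto\exp(-\|\mathbf y\|_2^2/2\sigma^2)$ be the untruncated discrete Gaussian on $\Z^K$. Let $\iota$ be the point mass at zero, let $j_0=\lceil\ell\ln\ell\rceil\le L$, and put
\[
\Lambda'=\sum_{j<j_0}(\iota-\chi)^{*j}*\Lambda,\qquad\text{so that}\qquad\chi*\Lambda'=\Lambda-(\iota-\chi)^{*j_0}*\Lambda .
\]
Write $\nabla_{\be}\Lambda(\mathbf y)=\Lambda(\mathbf y)-\Lambda(\mathbf y-\be)$. The $j$th term of $\Lambda'$ is the expectation of $\nabla_{\be_1}\cdots\nabla_{\be_j}\Lambda$ over independent $\be_1,\dots,\be_j\sim\chi$.

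Fix $\|\mathbf y\|_\infty\le B$ and $1\le j\le j_0$. The function $\Lambda(\mathbf y-\sum_kw_k\be_k)/\Lambda(\mathbf y)$ is entire in $w_1,\dots,w_j$. Since $\|\be_k\|_\infty\le\sigma/L^5$, its exponent is $O(L^{-2})$ when all $|w_k|\le10$, so its modulus there is at most $2$. An iterated difference is, up to sign, the integral of the mixed derivative over $[0,1]^j$. Cauchy's estimate thus gives
\begin{equation}\label{eq:cauchy}
|\nabla_{\be_1}\cdots\nabla_{\be_j}\Lambda(\mathbf y)|\le2\cdot9^{-j}\Lambda(\mathbf y).
\end{equation}
Outside the box $\|\mathbf y\|_\infty\le B$, each of these signed measures has absolute mass at most $2^{j_0}e^{-\Omega(L^2)}$. So $\Lambda'$ is positive on the box and negligible outside it, and $\chi*\Lambda'$ is negligibly far from $\mathcal E$.

The circuit samples from $\Lambda'$ on the box by rejection. It draws $\mathbf y\sim\mathcal E$ and fresh $\be_1,\dots,\be_{j_0}\sim\chi$, and accepts $\mathbf y$ with probability
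\[
\frac1{2\Lambda(\mathbf y)}\sum_{j<j_0}\nabla_{\be_1}\cdots\nabla_{\be_j}\Lambda(\mathbf y).
\]
By~\eqref{eq:cauchy}, this number lies in $[3/8,5/8]$. Its mean is $\Lambda'(\mathbf y)/(2\Lambda(\mathbf y))$, and it can be computed in time $2^{j_0}L^{O(1)}$. Making $L$ attempts leaves a negligible probability of failure. This completes the simulation of the real oracle.

Finally, when the challenge bit is $0$, the evaluated circuit replaces the output of $\Phi$ by a fresh uniform vector. Then $\bb$ is uniform and independent of the tables, as the null oracle requires. \qed

\subsection{Proof of Lemma~\ref{lem:alg}}

The polynomial $Y^K+1$ is irreducible over $\mathbb Q$. So for nonzero $\be$, the vectors $\be,Y\be,\dots,Y^{K-1}\be$ in $\Z[Y]/(Y^K+1)$ are linearly independent. They all have the same $\ell_\infty$-norm.

For the first item, their determinant is a nonzero integer of absolute value at most $(K\|\be\|_\infty)^K$. Modulo $q$, the matrix they form is diagonalizable with eigenvalues $\be(\xi_i)$. It has corank $j$, so $q^j$ divides the determinant.

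For the second item, let $Z$ be a set of roots of $Y^K+1$ in $\F_q$. By the pigeonhole principle, some nonzero integer polynomial of degree less than $K$ and norm at most $q^{|Z|/K}$ vanishes on $Z$. Its $K$ shifts also vanish on $Z$ and span $\R^K$. Rounding in this basis reduces any vector in $\Z^K$ to $\ell_\infty$-norm at most $Kq^{|Z|/K}$ without changing its values on $Z$.

Apply this, for each $i\in T$, with $Z=\{\xi_j^{-1}:j\notin T\}\cup\{\xi_i^{-1}\}$. We obtain a polynomial $\mathbf k_i$ of norm at most $Kq^{1-\alpha+1/K}$ that equals $1$ at $\xi_i^{-1}$ and $0$ at $\xi_j^{-1}$ for all $j\notin T$. Let $\mathbf k=\sum_{i\in T}c_i\mathbf k_i$, where the $c_i$ are independent and uniform in $\{0,\dots,K\}$. For each $i\in T$, the value $\mathbf k(\xi_i^{-1})$ is zero with probability at most $1/(K+1)$. So for some choice of the $c_i$, none of these values is zero.

Put $h_i=K^{-1}\mathbf k(\xi_i^{-1})$. Then $\mathbf h$ has support $T$, and $H^\top\mathbf h\equiv\mathbf k$ by Fourier inversion. For large $\kappa$, we have $\|\mathbf k\|_1\le K^4q^{1-\alpha+1/K}\le q/(6B)$. \qed

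\section{Omitted Proof from Section~\ref{sec:main}}\label{app:rot}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Let $M'$ be an independent copy of $M$, and put $\Sigma=M^\top M'$. One plus the $\chi^2$-divergence of the mixture from $Q^{\otimes n}$ equals
\[
\E_{M,M'}\Big[\big(1+\E_Q[\psi(\upsilon,M^\top\x')\,\psi(\upsilon,M'^\top\x')]\big)^n\Big].
\]
The maximal correlation of two jointly Gaussian standard vectors with cross-covariance $\Sigma$ is $\|\Sigma\|_{\mathrm{op}}$. Applying this for each value of $\upsilon$ bounds the inner expectation by $\varrho^2\|\Sigma\|_{\mathrm{op}}\le\varrho^2\sum_{i,j}|\Sigma_{ij}|$.

By convexity, the display is at most $\E[\exp(n\varrho^2k^2|\Sigma_{11}|)]$. The entry $\Sigma_{11}$ is distributed as one coordinate of a uniform unit vector in $\R^{d'}$, so $\sqrt{d'}\,\Sigma_{11}$ is subgaussian with an absolute constant. Since $n\varrho^2k^2=o(\sqrt{d'})$, the expectation is $1+o(1)$. The $\chi^2$-divergence, and hence the total variation distance, is $o(1)$.
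\end{proof}

\end{document}
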